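# Dimension-Free Run Length and Delay Formulas for Sketched Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the generalized likelihood ratio (GLR) procedure that detects a mean change from $M$ linear sketches of an $N$-dimensional Gaussian stream. Cao, Thompson, Wang and Xie approximated its average run length (ARL) when $M\to\infty$, the threshold is proportional to $M$, and the window is polynomially bounded. We remove all three conditions. For every $M$ and every window length, one explicit formula gives the ARL $\gamma$ with relative error at most $C\sqrt{\log\log\gamma/\log\gamma}$, where $C$ is an absolute constant. We also expand the expected detection delay (EDD) to second order, uniformly in $M$, and find that the known correction term changes in high dimension. For time-varying random sketches we show, under mild growth conditions, that the ARL is asymptotically that of the unsketched procedure. This corrects the earlier formula. Finally, we determine the factor by which a fixed sketch lengthens the delay.

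## I. Introduction

A monitoring system that cannot collect or store a high-dimensional stream can work with a few linear measurements of each observation. Cao, Thompson, Wang and Xie [1] proposed a GLR stopping rule based on such *sketches*. To use it, one must know how its threshold $b$, window length $w$ and sketch dimension $M$ determine the time to a false alarm and the time to detection.

The main theorem of [1] gives the ARL in the limit $M\to\infty$, with $b/M$ fixed and $w$ at most polynomial in $b$. In that limit the ARL is exponential in $M$. A designer who fixes the ARL and varies $M$ is outside this regime. The EDD theorem of [1] holds $M$ fixed, so the two theorems never apply together. Neither has an error bound.

This paper makes three contributions.

1. Theorem 1 gives the ARL and the law of the run length, with an error bound that depends only on the ARL. Its only hypothesis is that the ARL exceeds an absolute constant.
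2. Theorem 2 gives the EDD to second order, uniformly in $M$ and over a wide range of signal strengths. The two theorems together determine the cost of sketching.
3. Theorem 3 gives the ARL for isotropic time-varying sketches. When $b/N$ is fixed, it applies as soon as $M/\log N\to\infty$.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ are also absolute. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $X^\dagger$ for the pseudoinverse, and $\|\cdot\|$ for the Euclidean or operator norm. A *window* is a finite, nonempty interval of integers.

Sections II and III describe the model and the procedures. Section IV states the theorems, Section V treats relative performance, and Section VI concludes. The proofs are in the appendix.

### A. Related work

Sharp ARL asymptotics are known in two regimes. The first is fixed dimension. Siegmund and Venkatraman [2] treated one dimension (see also Kabluchko [3]), and Chan and Lai [4] treated general statistics of multivariate random walks. The second regime has dimension proportional to the threshold. Xie and Siegmund [5] treated it, building on [6]. The fixed-projection theorems of [1] are deduced from [5]. The delay expansions in [1], [2], [5] keep the dimension and the signal fixed.

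Wu and Siegmund [7] give false-alarm approximations for several multivariate charts. One-sided finite-sample bounds for high-dimensional procedures appear in [8], [9]. We know of no earlier ARL formula or second-order EDD formula for the GLR rule that is proved uniformly in the dimension.

Three ideas in our proofs are classical. Counting clusters of exceedances by their highest points belongs to the Poisson clumping method [10]. Conditioning a walk on its endpoint to study curved boundaries follows Woodroofe [11]. Iterating Doob's inequality over two parameters is due to Cairoli [12]. The new ingredient is a random-walk description of the GLR statistic near a high value (Lemma 3). All its errors are small relative changes of scale and drift, and their size does not depend on the dimension.

## II. Formulation

The observations $x_1,x_2,\ldots\in\mathbb R^N$ are independent. They have law $\mathcal N(0,I_N)$ up to an unknown change-point and $\mathcal N(\mu,I_N)$ afterwards, with $\mu$ unknown. The detector sees $A_t$ and $y_t=A_tx_t$, where $A_t\in\mathbb R^{M\times N}$ has rank $M$.

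*Fixed projection.* Here $A_t=A$ for all $t$.

*Time-varying projection.* Here the $A_t$ are i.i.d. and independent of the observations. The orthogonal projections $P_t=A_t^\top(A_tA_t^\top)^{-1}A_t$ satisfy
$$\mathbb E P_t=rI_N,\qquad r=M/N. \tag{1}$$
Examples are Gaussian matrices and the 0-1 matrices that select $M$ coordinates uniformly at random.

## III. Sketching procedure

Let $G_J$ be the log-likelihood ratio of the sketches in a window $J$, maximized over $\mu$. For $w\in\{1,2,\ldots,\infty\}$, the procedure of [1] is
$$T=\inf\{t:\ G_J>b\text{ for some }J\subset[1,t]\text{ with }|J|\le w\}.$$

### A. Fixed projection

The whitened sketches $z_i=(AA^\top)^{-1/2}y_i$ are standard normal before the change. Afterwards their mean has norm $\Delta=\|(AA^\top)^{-1/2}A\mu\|$. The statistic is
$$G_J=\frac{\|S_J\|^2}{2|J|},\qquad S_J=\sum_{i\in J}z_i .$$

### B. Time-varying projection

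In this case
$$G_J=\tfrac12S_J^\top Q_J^\dagger S_J,\qquad S_J=\sum_{i\in J}P_ix_i,\qquad Q_J=\sum_{i\in J}P_i .$$
For coordinate sampling, $T$ is the rule $T_{\{0,1\}}$ of [1].

## IV. Performance analysis

### A. Performance metrics

Let $\mathbb P^\infty$ denote the law with no change and $\mathbb P^0$ the law with a change at time zero. The ARL is $\mathbb E^\infty T$ and the EDD is $\mathbb E^0T$. Discarding the data before a change can only postpone the alarm, so the EDD is also the worst-case delay.

For $D$ degrees of freedom and $b>D/2$, put
$$\alpha=\frac D2,\quad \theta=1-\frac\alpha b,\quad a=b\theta^2,\quad \mathcal I=b-\alpha-\alpha\log\frac b\alpha,\quad p=\mathbb P\{\chi^2_D>2b\}.$$
We take $D=M$ for a fixed projection and $D=N$ for a time-varying one. With Siegmund's function
$$\nu(u)=2u^{-2}\exp\Big\{-2\sum_{i\ge1}i^{-1}\Phi(-u\sqrt i/2)\Big\},$$
define the false-alarm rate
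$$\lambda(D,b,w)=p\sum_{j=1}^w\Big(\frac aj\Big)^2\nu^2\Big(\sqrt{2a/j}\Big). \tag{2}$$

### B. Fixed projection

**Theorem 1 (ARL, fixed projection).** *There is an absolute constant $C$ with the following property. Let $M\ge1$, $1\le w\le\infty$ and $b$ be arbitrary, subject to $\gamma:=\mathbb E^\infty T\ge C$. Then $b>M/2$, and $\lambda=\lambda(M,b,w)$ satisfies*
$$|\lambda\gamma-1|+\sup_{t\ge0}\big|\mathbb P^\infty\{T>t\}-e^{-\lambda t}\big|\le C\sqrt{\frac{\log\log\gamma}{\log\gamma}} .$$
*Moreover, $a\asymp\log\gamma$ and $\mathcal I=\log\gamma+O(\log\log\gamma)$.*

For the delay, let $B_i$ be a random walk with $B_0=0$ and standard normal steps. Define
$$s(u)=\mathbb E\max_{i\ge0}\big(uB_i-u^2i/2\big)=\sum_{i\ge1}i^{-1}\,\mathbb E\big(uB_i-u^2i/2\big)^+ .$$

**Theorem 2 (EDD, fixed projection).** *Let $M\ge1$, $b>M/2$ and $\Delta>0$. Put*
$$n_0=\frac{2b-M}{\Delta^2},\qquad u=\Delta\sqrt\theta,\qquad \varepsilon=\sqrt{\frac{\log(3+a+2n_0)}{a}} .$$
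*If $\varepsilon$ is below an absolute constant and $w\ge2n_0$, then*
$$\mathbb E^0T=\frac{2b-M+2}{\Delta^2}+\frac12-\frac{4s(u)}{u^2}+O\Big(\frac\varepsilon{u^2}+\min\{1,\varepsilon u^2\}\Big). \tag{3}$$

By Theorem 1, $\varepsilon\to0$ whenever $\gamma\to\infty$ and $n_0\le\gamma^{o(1)}$, however $M$ and $\Delta$ vary.

#### Consequences

**Corollary 1.** *If $\gamma\to\infty$ and $w\to\infty$, then, uniformly in $M$,*
$$\gamma\sim\frac{\Gamma(M/2)\,b^{-M/2}e^b}{\theta\,c(M,b,w)},\qquad c(M,b,w)=\int_{\sqrt{2a/w}}^{\sqrt{2a}}v\,\nu^2(v)\,dv .$$
*For fixed $w\ge2$, this expression is asymptotically too large by the factor $w/(w-1)$.*

When also $M\to\infty$, Stirling's formula turns this into the formula of [1, Theorem 1]. That formula therefore needs no condition on $b/M$ and no upper bound on $w$.

*Remark.* For fixed $M$ and $\Delta$ we have $u\to\Delta$, and (3) becomes the expansion in [5, Theorem 2] with $p_0=1$. (In [1, Theorem 2], the expected minimum is printed with the opposite sign.) In general the correction must be evaluated at $\Delta\sqrt\theta$ rather than at $\Delta$. The function $s(u)/u^2=u^{-1}\mathbb E\max_i(B_i-ui/2)$ is strictly decreasing. Hence the classical expansion has a nonvanishing error when $\Delta$ and $b/M$ are fixed.

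### C. Time-varying projection

**Theorem 3 (ARL, time-varying projection).** *Assume (1), and let $\theta=1-N/(2b)>0$. Let the parameters vary so that*
$$b\to\infty,\qquad \frac{M\theta^2}{\log b}\to\infty,\qquad \frac{rw}{\log b}\to\infty. \tag{4}$$
*Put $\lambda=\lambda(N,b,w)$. Then $\lambda\,\mathbb E^\infty T\to1$, and under $\mathbb P^\infty$ the law of $\lambda T$ converges to the unit exponential law.*

Thus the sampling rate $r$ has no first-order effect on false alarms. In contrast, Theorem 3 of [1] evaluates the unsketched formula at the threshold $b/r$. For fixed $r<1$ and fixed $b/N>1/2$, that overstates the ARL by a factor exponential in $N$. The simulations in [1, Table II] point the same way: at $N=100$, the calibrated threshold moves only from $84.44$ to $79.27$ as $M$ falls from $100$ to $10$.

## V. Relative performance

Calibrate a fixed sketch and the unsketched procedure to the same ARL $\gamma$, with $w=\infty$. Call their delays $\mathrm{EDD}(M)$ and $\mathrm{EDD}(N)$. Let $\psi(y)$ be the positive solution $x$ of $x-\log(1+x)=y$.

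**Corollary 2.** *Let $\gamma\to\infty$, with all other parameters free to vary. Then*
$$\mathrm{EDD}(M)\sim\frac M{\Delta^2}\,\psi\Big(\frac{2\log\gamma}M\Big),\qquad \mathrm{EDD}(N)\sim\frac N{\|\mu\|^2}\,\psi\Big(\frac{2\log\gamma}N\Big),$$
*provided the right-hand sides tend to infinity and are $\gamma^{o(1)}$. If also $\Delta^2\sim(M/N)\|\mu\|^2$, then*
$$\frac{\mathrm{EDD}(N)}{\mathrm{EDD}(M)}\sim\frac{\psi(2N^{-1}\log\gamma)}{\psi(2M^{-1}\log\gamma)}\in\Big[\frac MN,\sqrt{\frac MN}\Big].$$
*The ratio is asymptotic to $\sqrt{M/N}$ if $\log\gamma=o(M)$, and to $M/N$ if $N=o(\log\gamma)$.*

For Gaussian $A$ with $M<N$, the ratio $\Delta^2/\|\mu\|^2$ has the $\mathrm{Beta}(M/2,(N-M)/2)$ law [1, Lemma 1]. The extra condition therefore holds in probability as $M\to\infty$. So when delays are long, a Gaussian sketch multiplies them by at least $(1-o(1))\sqrt{N/M}$. The small loss reported in [1] for strong signals does not extend to this regime.

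## VI. Summary and discussion

The quantity $a=b(1-M/2b)^2$, which is comparable to the logarithm of the ARL, controls the accuracy of the ARL and EDD formulas in every dimension. We have not evaluated the absolute constants, and we do not claim that the error rates are optimal. For time-varying sketches, a convergence rate and a second-order delay formula are left open.

## Appendix: Proofs

Unless stated otherwise, we work under $\mathbb P^\infty$ and extend the data to an i.i.d. sequence indexed by $\mathbb Z$.

### A. Preliminaries

We use four published results.

**(F1)** [13, Lemma 1]. If $Z$ is standard normal and $R\succeq0$, then with probability at least $1-2e^{-t}$,
$$|Z^\top RZ-\operatorname{tr}R|\le2\sqrt{t\|R\|\operatorname{tr}R}+2t\|R\|.$$

**(F2)** [14, Lemma 8.1]. Let $2G$ be chi-square with $2\alpha$ degrees of freedom and noncentrality $2x$. Each of the following events has probability at most $e^{-t}$:
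$$G\ge\alpha+x+\sqrt{(2\alpha+4x)t}+t,\qquad G\le\alpha+x-\sqrt{(2\alpha+4x)t}.$$

**(F3)** Spitzer's identities [15, Ch. VIII]. A Gaussian random walk $V$ with $V_0=0$ and negative drift satisfies
$$\mathbb P\{V_i<0\ \forall i\ge1\}=\exp\Big\{-\sum_{i\ge1}\frac{\mathbb P\{V_i>0\}}i\Big\},\qquad \mathbb E\max_{i\ge0}V_i=\sum_{i\ge1}\frac{\mathbb EV_i^+}i.$$
Also $\nu\le1$, since $\nu$ is a limiting Laplace transform of an overshoot [15].

**(F4)** [16, Theorem 1.1]. Under (1), for $0<t\le1$,
$$\mathbb P\big\{\|Q_J/(r|J|)-I_N\|>t\big\}\le2Ne^{-t^2r|J|/3}.$$

Let $\xi_\beta$ be a gamma variable with density $f_\beta(g)=g^{\beta-1}e^{-g}/\Gamma(\beta)$. Thus $p=\mathbb P\{\xi_\alpha>b\}$.

**Lemma 1.** *For $a\ge4$ and $x\ge0$,*
$$\frac a2\le\mathcal I\le a,\qquad 1-\frac2a\le\frac{\theta p}{f_\alpha(b)}\le1,\qquad \frac{c\,e^{-\mathcal I}}a\le p\le e^{-\mathcal I},\qquad \mathbb P\{\xi_\alpha>b+x\}\le pe^{-\theta x}.$$

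*Proof.* The first claim follows from
$$\mathcal I=\theta b+\alpha\log(1-\theta)=b\sum_{k\ge2}\frac{\theta^k}{k(k-1)}.$$
For $x\ge0$, we have $\theta\le-(\log f_\alpha)'(b+x)\le\theta+(x+1)/b$. This gives the last claim. It also gives
$$e^{-\theta x}\big(1-(x+x^2/2)/b\big)\le f_\alpha(b+x)/f_\alpha(b)\le e^{-\theta x},$$
and integration gives the second claim.

Stirling's formula gives $f_\alpha(b)\asymp\sqrt\alpha\,e^{-\mathcal I}/b$. We have $b/\alpha\le2$ if $\theta\le1/2$, and $b/\alpha\le2b\le8a$ otherwise. Hence $(b\theta)^2/\alpha\le8a^2$, which proves the lower bound on $p$. The upper bound is Chernoff's. ∎

Put $q(u)=\mathbb P\{B_i<ui/2\ \forall i\ge1\}$ and $u_j=\sqrt{2a/j}$. By (F3),
$$q(u)^2=u^2\nu(u)/2\le u^2/2,\qquad \lambda=p\sum_{j\le w}q(u_j)^4.$$
Since $q$ is increasing, it follows that for large $a$,
$$\lambda\asymp p\min(w,a),\qquad \lambda\ge p/2. \tag{5}$$

**Lemma 2.** *Let $u>0$, $1/2\le\kappa\le2$ and $Z(u,\kappa)=\max_{i\ge0}(uB_i-\kappa u^2i/2)$. Then $q(\kappa u)/q(u)$ lies between $1$ and $\kappa$. Moreover,*
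$$\mathbb P\{Z(u,\kappa)>x\}\le e^{-\kappa x},\qquad s(u)\le1,\qquad |\mathbb EZ(u,\kappa)-s(u)|\le2|\kappa-1|.$$

*Proof.* Differentiate the series in (F3) and bound the decreasing summands by integrals. This gives
$$u(\log q)'(u)=\sum_{i\ge1}\frac{u\,\phi(u\sqrt i/2)}{2\sqrt i}\le1,\qquad |\partial_\kappa\mathbb EZ|=\frac{u^2}2\sum_{i\ge1}\Phi(-\kappa u\sqrt i/2)\le\kappa^{-2}.$$
The tail bound is the maximal inequality for the martingale $\exp(\kappa uB_i-\kappa^2u^2i/2)$. It implies $s\le1$. ∎

### B. The statistic near a high value

Fix a window $J$ of length $j$. For another window $J'$ of length $j'$ that meets $J$, put
$$d_+=|J'\setminus J|,\qquad d_-=|J\setminus J'|,\qquad d=d_++d_-.$$
Each endpoint can move inward or outward, which gives four *directions*. Given one walk for each direction, let $B(J')$ be the sum of the two relevant walks, evaluated at the displacements of the two endpoints.

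Let $h=\lfloor\Lambda\varepsilon^2j\rfloor$, where $\Lambda\ge128$ is a large constant and $\Lambda\varepsilon^2\le1/4$. Call $J'$ *near* if both displacements are at most $h$, and *far* otherwise. Since $j'\le j+d_+$, a far window satisfies
$$\max(d_-/j,\ d_+/j')\ge\Lambda\varepsilon^2/2. \tag{6}$$

**Lemma 3.** *Consider a fixed projection. Let $\ell\ge1$, let $\varepsilon=\sqrt{\ell/a}$ be sufficiently small, and suppose that $j\le e^\ell$ and $\theta|g-b|\le50\varepsilon a$. Given $G_J=g$, the statistics can be coupled with four independent standard Gaussian walks so that the following holds outside an event of probability $Ce^{-8\ell}$. Here $J'\ne J$ ranges over all windows that meet $J$ and have $j'\le e^\ell$.*

*(a) If $J'$ is far, then $G_{J'}<g$.*

*(b) If $J'$ is near, then*
$$\theta(G_{J'}-g)=(1+O(\varepsilon))\big[u_jB(J')-(1+O(\varepsilon))\,u_j^2d/2\big].$$

*(c) Each walk satisfies $B_i<u_ji/4$ for all $i>h$.*

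*The same holds under $\mathbb P^0$ for the subwindows of $J=[1,j]$.*

*Proof.* Condition on $S_J=jm$. By rotation invariance, we may take $m=\sqrt{2g/j}\,e_1$. Let the $\zeta_i$ be independent standard normal vectors, and let $\bar\zeta$ be their average over $J$. The conditional law is realized by $z_i=m+\zeta_i-\bar\zeta$ on $J$ and $z_i=\zeta_i$ off $J$. On $J$ this law does not depend on the mean, which accounts for the last assertion.

We have $S_{J'}=(j-d_-)m+U$, where
$$U=\sum_{J'\setminus J}\zeta_i-\sum_{J\setminus J'}\zeta_i+d_-\bar\zeta\sim\mathcal N(0,vI_M),\qquad v=d-d_-^2/j.$$
Put $X=(\|U\|^2/v-M)/2$ and
$$\tau=v/j'=1-(1-d_-/j)(1-d_+/j').$$
Since $(j-d_-)^2/j=j'-v$, expanding the square gives the exact identity
$$G_{J'}-g=-\tau(g-\alpha-X)+\frac{j-d_-}{j'}\sqrt{\frac{2g}j}\,U_1. \tag{7}$$
The last term is centered normal with variance $2g\tau(1-\tau)$.

The hypotheses give $g=b(1+O(\varepsilon))$ and $\theta(g-\alpha)=a(1+O(\varepsilon))$. Also $\theta^2M\le2a$, and this inequality removes the dependence on $M$. There are at most $2e^{2\ell}$ windows $J'$. Apply (F1) and the normal tail bound with $t=10\ell$. Outside an event of probability $Ce^{-8\ell}$, the following hold for all $J'$:

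- $\theta|X|\le C\varepsilon a$;
- $|\bar\zeta_1|\le C\sqrt{\ell/j}\le C\varepsilon u_j$;
- $\theta$ times the last term of (7) has modulus at most $C\sqrt{a\tau\ell}$.

Thus $\theta(G_{J'}-g)\le-a\tau/2+C\sqrt{a\tau\ell}$. For far windows, (6) gives $\tau\ge\Lambda\ell/(2a)$. So (a) holds if $\Lambda$ is large enough.

Take as steps the first coordinates $\zeta_{i,1}$ of added points and $-\zeta_{i,1}$ of removed points. The first $h$ steps in the four directions use disjoint indices. Extend these walks independently beyond step $h$. For near windows, $U_1=B(J')+O(\varepsilon u_jd)$ and $d/j=O(\varepsilon^2)$. Hence
$$a\tau=(1+O(\varepsilon^2))\frac{u_j^2d}2,\qquad \theta\,\frac{j-d_-}{j'}\sqrt{\frac{2g}j}=(1+O(\varepsilon))u_j.$$
Substitution in (7) proves (b).

If $B_i\ge u_ji/4$ for some $i>h$, then the martingale $\exp(u_jB_i/4-u_j^2i/32)$ reaches $\exp(u_j^2(h+1)/32)\ge e^{8\ell}$. The maximal inequality proves (c). ∎

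### C. From peaks to the run length

The next lemma applies to both kinds of projection. Let $\mathcal W$ consist of the windows with length between $j_0$ and $w'=\min(w,L)$. Call $J\in\mathcal W$ a *peak* if $G_J>b$ and $G_J>G_{J'}$ for every other $J'\in\mathcal W$ that meets $J$.

Distinct peaks are disjoint. Ties have probability zero because, given the matrices, $G_J-G_{J'}$ is a nonzero quadratic form. Given the matrices, $2G_J$ is chi-square with at most $D$ degrees of freedom, so $G_J>b$ has probability at most $p$. Put
$$\pi_j=p^{-1}\,\mathbb P\{[1,j]\text{ is a peak}\}.$$

**Lemma 4.** *Let $\delta>0$ be sufficiently small, and let $L$ be an integer. Suppose that $L\ge\delta^{-2}$, $L^6p\le1$ and $p/2\le\lambda\le Lp$. Suppose also that*

*(i) $|p\sum_j\pi_j-\lambda|\le\delta\lambda$;*

*(ii) for all $t$, the probability that $G_J>b$ for some $J\subset[1,t]$ with $|J|\le w$ and $J\notin\mathcal W$ is at most $\delta^2\lambda t$.*

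*Then $|\lambda\mathbb ET-1|+\sup_t|\mathbb P\{T>t\}-e^{-\lambda t}|\le C\delta$.*

*Proof.* Let $n=L^3$ and $\rho=\mathbb P\{T\le n\}$. Consider pairs of disjoint windows of $\mathcal W$ in $[1-2L,n+2L]$ whose statistics both exceed $b$. By independence, the expected number of such pairs is at most $(2nLp)^2\le8n\lambda/L$. Bonferroni's inequality for the peaks in $[1,n]$ gives
$$\rho\ge(n-L)\,p\sum_j\pi_j-8n\lambda/L.$$

Conversely, suppose $G_J>b$ for some $J\in\mathcal W$ inside $[1,n]$. Let $J^*$ maximize $G$ over the windows of $\mathcal W$ in $[1-2L,n+2L]$. Either $J^*$ is disjoint from $J$, or $J^*$ is a peak inside $[1-L,n+L]$. Therefore
$$\rho\le(n+2L)\,p\sum_j\pi_j+8n\lambda/L+\delta^2n\lambda.$$
So $\rho=n\lambda(1+O(\delta))$. Note also that $n\lambda\le L^{-2}$.

Split $[1,kn]$ into $k$ independent blocks of length $n$. At most $L^2$ windows of $\mathcal W$ cross each block boundary, and $L^2p\le2\delta^2n\lambda$. With (ii), this gives
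$$(1-\rho)^k-3\delta^2kn\lambda\le\mathbb P\{T>kn\}\le(1-\rho)^k.$$
Hence $\mathbb P\{T>t\}\le2e^{-\lambda t/2}$ for all $t$. For $\lambda t\le2\log(1/\delta)$, we also get
$$\mathbb P\{T>t\}=e^{-\lambda t(1+O(\delta))+O(\delta)}+O(\delta^2\log(1/\delta)).$$
These two estimates give the bound on the supremum. Integrating them gives the bound on the mean. ∎

### D. Proof of Theorem 1

Windows of length one show that $\gamma\le1/p$. The quantity $a$ increases with $b$ for $b>\alpha$, and $p$ decreases with $b$. By Lemma 1, a large $\gamma$ therefore forces $b>\alpha$ and a large $a$, uniformly in $M$. Set
$$j_0=1,\qquad L=\lceil a^5\rceil,\qquad \ell=\log L,\qquad \varepsilon=\sqrt{\ell/a}.$$
We apply Lemma 4 with $\delta=C\varepsilon$. Its numerical conditions follow from Lemma 1 and (5).

*Long windows.* Fix $n=2^kL$ with $k\ge0$, and split $\mathbb Z$ into cells of length $\lfloor n/a\rfloor$. Group the windows with $n<|J|\le2n$ by the two cells that contain their endpoints. At most $Cta^2/n$ groups contain a window in $[1,t]$.

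For one group, let $J^*$ be the smallest window that contains both cells, and put
$$Y_J=\frac{\|S_J\|^2-M|J|}{2|J^*|}.$$
As either endpoint moves outward through its cell, $e^{\theta Y_J/2}$ is a submartingale, given the data in the other cell. Its maximum over one endpoint is then a submartingale in the other. Two applications of Doob's $L^2$ inequality give
$$\mathbb E\max_Je^{\theta Y_J}\le16\,\mathbb Ee^{\theta Y_{J^*}}. \tag{8}$$
The right side equals $16(1-\theta)^{-\alpha}e^{-\theta\alpha}$. Also, $G_J>b$ implies $\theta Y_J>a|J|/|J^*|\ge a-2$. Since $a+\theta\alpha=\theta b$, each group contains an exceedance with probability at most $16e^{2-\mathcal I}\le Cap$. The sum over all groups and all $k$ is at most $Cta^3p/L$. This proves (ii).

*Peaks.* Given $G_J>b$, Lemma 1 shows that $\theta(G_J-b)\le8\ell$ except with probability $e^{-8\ell}$. So Lemma 3 applies. On its good event, $J$ is a peak if all four walks stay below $(1-C\varepsilon)u_ji/2$. Conversely, suppose that $J$ is a peak and $j+h\le w'$. Moving one endpoint at a time in (b), and using (c), shows that all four walks stay below $(1+C\varepsilon)u_ji/2$. By Lemma 2,
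$$\pi_j=q(u_j)^4(1+O(\varepsilon))+O(e^{-8\ell})\qquad\text{if }j+h\le w'. \tag{9}$$

At most $\Lambda\varepsilon^2w'$ lengths $j\le w'$ have $j+h>w'$, and each is at least $w'/2$. For these lengths the two inward directions remain available, so
$$\pi_j\le Cq(u_j)^2+Ce^{-8\ell}\le C\min(1,a/w').$$
They contribute $O(\varepsilon^2\min(w,a))$ to both $\sum\pi_j$ and $\sum q(u_j)^4$. Finally, $\sum_{j>L}q(u_j)^4\le a^2/L$. With (5) and (9), this proves (i).

Lemma 4 now gives the error bound $C\sqrt{\log a/a}$. By (5) and Lemma 1, $\log\gamma=\mathcal I+O(\log a)\asymp a$. This completes the proof. ∎

### E. Proof of Theorem 2

Work under $\mathbb P^0$. Put
$$\ell=\log(3+a+2n_0),\qquad \eta=\Delta^2/2,\qquad \omega=\sqrt{b\ell}=\varepsilon b\theta.$$
Then $n_0\eta=b\theta=b-\alpha$ and $u^2=2\eta\theta=2a/n_0$.

Let $F(x,\cdot)$ and $f(x,\cdot)$ be the distribution function and density of $\xi_{\alpha+K}$, where $K$ is Poisson with mean $x$. The statistic $G_n=G_{[1,n]}$ has this law with $x=n\eta$. We let $G_0$ have the law of $\xi_\alpha$. By (F2),
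$$\mathbb P\{|G_n-\alpha-n\eta|>20\omega\}\le2e^{-10\ell}\qquad(n\le2n_0), \tag{10}$$
$$\mathbb P\{G_n\le b\}\le e^{-an/(20n_0)}\qquad(n\ge2n_0). \tag{11}$$
For (10), use $2\alpha+4x\le10b$ and $\ell\le\omega$. For (11), use $\alpha+x-b\ge x/2$ and $2\alpha+4x\le5x/\theta$.

Let $n_1=\lceil2n_0\rceil\le w$. The variable $\min(T,n_1)$ does not depend on $w$. Applying (11) to disjoint blocks gives $\mathbb P\{T>kn_1\}\le e^{-ka/10}$. At a cost of $O(e^{-7\ell})$, we may therefore take $w=\infty$. With $G_n^*=\max_{J\subset[1,n]}G_J$, we then have
$$\mathbb ET=p+\sum_{n\ge0}F(n\eta,b)-\mathcal R,\qquad \mathcal R=\sum_{n\ge1}\mathbb P\{G_n\le b<G_n^*\}. \tag{12}$$

*Step 1: two sums.* Let $g\ge1$. The sequence $k\mapsto f_{\alpha+k}(g)$ is unimodal, because its successive ratios are $g/(\alpha+k)$. By Stirling's formula, it is bounded by $C/\sqrt g$. Also
$$\mathbb P\{\xi_\beta\le g\}-\mathbb P\{\xi_{\beta+1}\le g\}=f_{\beta+1}(g).$$
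Hence $f(x,g)$ and $-\partial_xF(x,g)$ are the Poisson mixtures of $f_{\alpha+k}(g)$ and $f_{\alpha+k+1}(g)$, respectively.

Each Poisson weight integrates to one over $x>0$. So a Poisson mixture of a sequence $(c_k)$ has total variation in $x$ at most $\sum_k|c_{k+1}-c_k|$. Thus $f(\cdot,g)$ and $\partial_xF(\cdot,g)$ both have total variation $O(g^{-1/2})$. Moreover,
$$\int_0^\infty f(x,g)\,dx=f_\alpha(g)+\mathbb P\{\xi_\alpha\le g\}.$$
Viewing the $\xi_{\alpha+k}-\xi_\alpha$ as the points of a unit Poisson process, and using Lemma 1, we also get
$$\int_0^\infty F(x,b)\,dx=\mathbb E[1+b-\xi_\alpha;\ \xi_\alpha\le b]=b-\alpha+1+O(p/\theta).$$

The trapezoidal rule gives
$$\Big|\sum_{n\ge0}\varphi(n\eta)-\frac1\eta\int_0^\infty\varphi-\frac{\varphi(0)}2\Big|\le\min\{\mathrm{TV}(\varphi),\ \eta\,\mathrm{TV}(\varphi')\},$$
where TV denotes total variation. Since $\eta/\sqrt b\le\varepsilon u^2$, we obtain
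$$\sum_{n\ge0}F(n\eta,b)=\frac{b-\alpha+1}\eta+\frac12+O\big(p+p/u^2+\min\{1,\varepsilon u^2\}\big). \tag{13}$$
For $b-\omega\le g\le b$, using (10) with $n=0$, we obtain
$$\sum_{n\ge0}f(n\eta,g)=\frac{1+O(\varepsilon)}\eta+O(b^{-1/2}). \tag{14}$$

*Step 2: the term $\mathcal R$.* Call $n$ *central* if $|n-n_0|\le30\varepsilon n_0$. For smaller $n$, apply (10) to each of the at most $n^2$ subwindows. For larger $n$, apply (10) or (11) to $G_n$. This shows that noncentral $n$ contribute $O(e^{-7\ell})$ to $\mathcal R$. They also contribute $O(e^{-7\ell})$ to $\sum_{n\ge0}\mathbb P\{b-\omega\le G_n\le b\}$.

For central $n$, (10) allows us to restrict to $G_n=g\in[b-50\omega,b]$. Lemma 3 applies with $J=[1,n]$, and $u_n=u(1+O(\varepsilon))$. Let $Z_1,Z_2$ be the maxima of Lemma 2 for the two inward walks, and put
$$Z^\pm=(1\pm C\varepsilon)\big[Z_1(u,1\mp C\varepsilon)+Z_2(u,1\mp C\varepsilon)\big].$$
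By (c), these maxima are attained at indices at most $h$. Then (a) and (b) give
$$Z^-\le\theta(G_n^*-g)\le Z^+,$$
except with conditional probability $Ce^{-8\ell}$. The laws of $Z^\pm$ depend on neither $n$ nor $g$. By Lemma 2,
$$\mathbb EZ^\pm=2s(u)+O(\varepsilon),\qquad \mathbb P\{Z^\pm>x\}\le2e^{-x/8}.$$

Since $\theta\omega=\ell/\varepsilon$, the values $g<b-\omega$ contribute $O(e^{-7\ell})$ in total. We remove them and then restore the noncentral $n$. Up to $O(e^{-7\ell})$, the term $\mathcal R$ therefore lies between the two numbers
$$\int_{b-\omega}^b\sum_{n\ge0}f(n\eta,g)\;\mathbb P\{Z^\pm>\theta(b-g)\}\,dg.$$
By (14), both equal
$$\Big(\frac{1+O(\varepsilon)}\eta+O(b^{-1/2})\Big)\frac{2s(u)+O(\varepsilon)}\theta=\frac{4s(u)}{u^2}+O\Big(\frac\varepsilon{u^2}+\varepsilon\Big).$$
Insert this and (13) into (12). The terms $p$ and $e^{-7\ell}$ are $O(\varepsilon)$, and $\varepsilon\le\varepsilon/u^2+\min\{1,\varepsilon u^2\}$. This proves (3). ∎

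### F. Proofs of the corollaries

*Corollary 1.* A change of variable gives
$$\int_1^wq\big(\sqrt{2a/x}\big)^4dx=a\,c(M,b,w).$$
The integrand is decreasing and at most one, so the integral differs from $\lambda/p$ by at most one. By (5), the two are asymptotically equal when $a,w\to\infty$. For fixed $w$, they tend to $w-1$ and $w$, respectively. Now use Theorem 1 and $p\sim f_\alpha(b)/\theta$. ∎

*Corollary 2.* The definition of $\mathcal I$ says that $2b-M=M\psi(2\mathcal I/M)$. The function $\psi$ is increasing and concave, with $\psi(0)=0$. So $\mathcal I\sim\log\gamma$ gives $2b-M\sim M\psi(2M^{-1}\log\gamma)$.

Since $\Delta^{-2}\le u^{-2}=n_0/(2a)$, Theorem 2 gives $\mathbb E^0T=n_0(1+O(1/a))+O(1)$. The same argument applies to $A=I_N$. The remaining claims hold because $\psi(y)/y$ decreases to $1$ and $\psi(y)/\sqrt y$ increases from $\sqrt2$. ∎

### G. Proof of Theorem 3

Now $\alpha=N/2$. Put $L=\lceil b^6\rceil$, $\ell=\log L$ and $\varepsilon=\sqrt{\ell/a}$. Since $ra\ge M\theta^2/2$, condition (4) gives
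$$\sqrt{\ell/M}=o(\theta),\qquad \ell/r=o(\min(w,a)). \tag{15}$$
Choose an integer $j_0$ with $\ell/r=o(j_0)$ and $j_0=o(\min(w,a))$. We verify Lemma 4 for some $\delta\to0$. Its numerical conditions follow from (5) and $p\le e^{-a/2}$.

*Step 1: windows outside $\mathcal W$.* Windows shorter than $j_0$ contribute at most $j_0pt=o(\lambda)t$.

For $n=2^kL$, group the windows with $n<|J|\le2n$ as before, using cells of length $\lfloor rn/(4b)\rfloor$. Since $r\ge1/(2b)$, there are at most $Ctb^4/n$ groups. Condition on the matrices. If $Q_{J^*}\succeq(rn/2)I_N$, then $Q_J\succeq(1-1/b)Q_{J^*}$ throughout the group. So $G_J>b$ implies
$$Y_J:=\tfrac12S_J^\top Q_{J^*}^{-1}S_J>b-1.$$
Inequality (8) holds for this $Y$ as well, by convexity. It bounds the exceedance probability of the group by $16e^{1-\mathcal I}\le Cbp$.

By (F4) and a union bound, the remaining matrices contribute at most $2Ne^{-rn/12}n^2p\le Cp$ per group. The total is $O(tb^5p/L)=o(\lambda)t$, which proves (ii).

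*Step 2: an identity for overlapping windows.* Fix $J\in\mathcal W$. By (F4), outside an event of probability $O(e^{-8\ell})$, all $J'\in\mathcal W$ that meet $J$ satisfy
$$\|Q_{J'}/(rj')-I_N\|=o(1).$$
The exceptional event contributes $O(e^{-8\ell})$ to $\pi_j$. Fix matrices outside it, and condition on $G_J=g$. By Lemma 1, we may assume $0<\theta(g-b)\le8\ell$. The estimates in Steps 2 and 3 are uniform in $j$ and $g$. They hold for all such $J'$ at once, outside an event of probability $O(e^{-8\ell})$.

Write $Q,Q',Q_0,Q_+,Q_-$ for the sums of the $P_i$ over $J$, $J'$, $J\cap J'$, $J'\setminus J$ and $J\setminus J'$. Put $m=Q^{-1}S_J$. Then $y=Q^{1/2}m$ is uniform on the sphere of radius $\sqrt{2g}$.

Let the $\zeta_i$ be independent standard normal vectors, independent of $y$, and put $\bar\zeta=Q^{-1}\sum_JP_i\zeta_i$. Given $m$, we may represent $P_ix_i$ as $P_i(m+\zeta_i-\bar\zeta)$ on $J$ and as $P_i\zeta_i$ off $J$. Then $S_{J'}=Q_0m+U$, where
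$$U=\sum_{J'\setminus J}P_i\zeta_i-\sum_{J\setminus J'}P_i\zeta_i+Q_-\bar\zeta,\qquad \operatorname{Cov}U=Q'-Q_0Q^{-1}Q_0.$$
Set
$$H=Q'^{-1/2}Q_0Q^{-1/2},\qquad R=I_N-H^\top H,\qquad W=Q'^{-1/2}U,\qquad \tau=\operatorname{tr}R/N.$$
The covariance $I_N-HH^\top$ of $W$ has the same eigenvalues as $R$, and
$$G_{J'}-g=\tfrac12\big(\|W\|^2-y^\top Ry\big)+\langle Hy,W\rangle. \tag{16}$$

Let $\beta=\max(d_-/j,d_+/j')$. From $Q_0Q'^{-1}Q_0\preceq Q_0$, we get $\operatorname{tr}R\ge\operatorname{tr}(Q^{-1}Q_-)$. By symmetry, $\operatorname{tr}R\ge\operatorname{tr}(Q'^{-1}Q_+)$. Thus $\tau\ge(1-o(1))\beta$.

Next, $Q_-\preceq(2\beta/r)Q$ and $Q_+\preceq(2\beta/r)Q'$. If $2\beta<r$, it follows that $Q_0Q'^{-1}Q_0\succeq(1-2\beta/r)^2Q$. Since $\|R\|\le1$, we have $\|R\|\le4\beta/r$ in all cases. Therefore $\operatorname{tr}R\ge M\|R\|/5$.

Write $y=\sqrt{2g}\,Z/\|Z\|$ with $Z$ standard normal. Apply (F1) to $Z^\top RZ$, $\|Z\|^2$ and $\|W\|^2$. With (15), this gives
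$$\tfrac\theta2\big(\|W\|^2-y^\top Ry\big)=-\theta\tau\big(g-\alpha+O(b\sqrt{\ell/M})\big)=-a\tau(1+o(1)). \tag{17}$$
Given $y$, the last term of (16) is centered normal with variance $y^\top(R-R^2)y\le Cb\tau$. So $\theta|\langle Hy,W\rangle|\le C\sqrt{a\tau\ell}$. As in Lemma 3, every far window has $G_{J'}<g$ when $\Lambda$ is large.

*Step 3: near windows.* Here $d/(rj)=O(\ell/(ra))=o(1)$. Therefore
$$\operatorname{tr}R=\operatorname{tr}(Q^{-1}Q_-)+\operatorname{tr}(Q'^{-1}Q_+)-\operatorname{tr}(Q^{-1}Q_-Q'^{-1}Q_+)=(1+o(1))Nd/j.$$
Applying (F1) to $Q^{-1/2}P_iQ^{-1/2}$ gives $\|P_im\|^2=(1+o(1))2b/j$ for every $i$ within distance $h$ of $J$. Also
$$\langle Hy,W\rangle=\sum_{J'\setminus J}\langle P_im,\zeta_i\rangle-\sum_{J\setminus J'}\langle P_im,\zeta_i\rangle+m^\top Q_-\bar\zeta-m^\top Q_+Q'^{-1}U.$$
Given $m$, the last two terms are centered normal. Their variances are at most $m^\top Q_-Q^{-1}Q_-m$ and $m^\top Q_+Q'^{-1}Q_+m$, and both are $O(bd^2/(rj^2))$. After multiplication by $\theta$, these two terms are
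$$O\big((d/j)\sqrt{a\ell/r}\big)=o(u_j^2d).$$
Combining this with (16) and (17), we obtain
$$\theta(G_{J'}-g)=u_j\tilde B(J')-(1+o(1))\,u_j^2d/2. \tag{18}$$
Given $m$, the four walks $\tilde B$ have independent centered normal steps $\pm\theta\langle P_im,\zeta_i\rangle/u_j$, each of variance $1+o(1)$.

*Step 4: counting peaks.* Fix $K\ge8$, and first let $j\le Ka$. Normalizing the steps gives standard walks $B$, which we extend independently beyond step $h$. Each difference $\tilde B_i-B_i$ is centered normal with variance $o(1)i$. By a union bound, $\max_{1\le i\le h}|\tilde B_i-B_i|/i\to0$ in probability.

Since $u_j\ge\sqrt{2/K}$, we may replace $\tilde B$ by $B$ in (18), outside an event of probability $o(1)$. Part (c) of Lemma 3 holds as before. The argument for (9) now gives
$$\pi_j=q(u_j)^4+o(1),$$
uniformly over $2j_0\le j\le Ka$ with $j+h\le w'$. The other lengths $j\le\min(w',Ka)$ number $o(\min(w,a))$.

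Now let $j>Ka$, which occurs only when $w>a$. Put $k=\lfloor u_j^{-2}\rfloor\le h$. By (18), a peak requires $\tilde B_i<u_ji$ for $1\le i\le k$ in each direction whose first $k$ moves stay in $\mathcal W$. We claim that, for one walk, this has probability at most $Cu_jx$, where $x=\sqrt{\log2k}$.

Embed the walk in a Brownian motion $V$, with time steps in $[1/2,2]$. Given the walk, each connecting bridge exceeds its chord by $x$ with probability at most $e^{-x^2}=1/(2k)$. The probability in question is therefore at most
$$2\,\mathbb P\Big\{\sup_{t\le k/2}(V_t-2u_jt)\le x\Big\}.$$
By the reflection formula for Brownian motion with drift, this supremum has density at most $4u_j+2/\sqrt{\pi k}\le Cu_j$. This proves the claim.

If $j+k\le w'$, all four directions are available, and $\pi_j\le C(a/j)^{3/2}+O(e^{-8\ell})$. At most $w'/(2a)$ lengths remain. For these, the two inward directions give $\pi_j\le Ca\ell/w'+O(e^{-8\ell})$. Consequently,
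$$\sum_{j>Ka}\pi_j\le CaK^{-1/2}+C\ell,\qquad \sum_{j>Ka}q(u_j)^4\le Ca/K.$$
Since $\ell=o(a)$, these estimates and (5) give
$$\limsup\Big|\frac p\lambda\sum_j\pi_j-1\Big|\le CK^{-1/2}.$$
Letting $K\to\infty$ proves (i), and Lemma 4 completes the proof. ∎
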